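# Block Coordinate Descent with Resampling Solves Non-negative PCA of a GOE Matrix Exactly in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Block coordinate descent (BCD) applies to nonconvex problems with nonseparable constraints, but its general guarantees stop at stationary points. We prove a global guarantee for non-negative PCA, the NP-hard problem of maximizing $x^\top Wx$ over non-negative unit vectors. When $W$ is drawn from the Gaussian orthogonal ensemble (GOE), our randomized algorithm returns an **exact global maximizer** with probability $1-o(1)$, in polynomial time in the real-number model. Previously, only approximation to a fixed accuracy was known for this ensemble. The algorithm starts from such an approximation, runs two-coordinate descent under random linear perturbations, and resamples the results. Its analysis rests on a localization theorem: with probability $1-o(1)$, every critical point whose value is within a small absolute constant of the optimum lies within $O((\log n/n)^{1/3})$ of the global maximizer.

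## 1 Introduction

This paper studies non-negative principal component analysis:

$$\lambda^*\triangleq\max_{x\in\Omega}\ x^\top Wx,\qquad \Omega\triangleq\{x\in\mathbb R^n:\ x\ge0,\ \|x\|=1\}.\tag{1}$$

We make two assumptions. **(i)** $W$ is a GOE matrix. It is symmetric, and its entries on and above the diagonal are independent centered Gaussians, of variance $2/n$ on the diagonal and $1/n$ elsewhere. **(ii)** Computation is over the reals. Gaussian samples, elementary functions and symmetric eigendecompositions are exact and have polynomial cost.

• **BCD with Nonseparable Constraints.** Two-coordinate methods are classical for one linear constraint [2, 3]. Yuan, Yuan and Sun [1] extend them to nonconvex problems with a nonlinear constraint, including non-negative sparse PCA. They organize their theory around the hierarchy

$$\{\text{optimal points}\}\subseteq\{\text{coordinate-wise stationary points}\}\subseteq\{\text{critical points}\}.$$

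• **Existing Challenges.** The hierarchy does not say how far apart its levels are, or whether coordinate steps can reach the first level. Problem (1) is NP-hard in general [4]. For the GOE it can be approximated to any fixed accuracy [5], but the usual passage from approximate to exact solutions needs local strong concavity. Here the curvature at the optimum tends to zero as $n$ grows.

• **Our Contributions.** Under assumptions (i) and (ii), the following hold with probability $1-o(1)$.

**(i)** All critical points of value at least $\sqrt2-\alpha$, for an absolute constant $\alpha>0$, lie within $O((\log n/n)^{1/3})$ of the global maximizer (Theorem 5.2).

**(ii)** Adding a weak, noisy hint of the maximizer to the objective confines these critical points to a much smaller ball (Theorem 5.3).

**(iii)** Such hints can be simulated at polynomial cost. This gives a randomized polynomial-time algorithm that solves (1) exactly (Theorem 6.3).

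To our knowledge, no polynomial-time exact algorithm was known for this ensemble. The degree of our polynomial is large, and we make no claim of practical efficiency.

• **Organization.** Sections 2 and 3 give applications and related work. Section 4 states the method. Sections 5 and 6 analyze optimality and convergence, and Section 7 concludes. The proofs are in the appendix.

• **Notations.** Norms are Euclidean or spectral. $W_S$ is a principal submatrix, and $W|_L$ is the compression of $W$ to a subspace $L$. The density of $N(0,s^2I_n)$ is $\varphi_s$. We fix a global maximizer $x^*$, with support $S^*$, and put $k=|S^*|$ and $w^*=(\lambda^*-W)x^*\ge0$.

## 2 Motivating Applications

### 2.1 Non-negative Sparse PCA

The model in [1] subtracts from (1) a non-negative penalty that vanishes on sufficiently sparse vectors. By Lemma A.3, $k\le n/2+\sqrt{n\log n}$ with probability $1-o(1)$. For GOE input and any sparsity level above this bound, our algorithm therefore solves the penalized model exactly, whatever the penalty weight.

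### 2.2 Copositivity Testing

The matrix $tI-W$ is copositive if and only if $t\ge\lambda^*$. For GOE input, our algorithm decides this correctly for all $t$ at once, with probability $1-o(1)$.

## 3 Related Work

### 3.1 Approximate Message Passing (AMP)

The closest result is due to Montanari and Richard [5]; see also [6, Proposition 2]. For the GOE, $\lambda^*\to\sqrt2$. Moreover, for each fixed $\epsilon>0$, AMP finds in polynomial time a point $x\in\Omega$ with $x^\top Wx\ge\sqrt2-\epsilon$, with probability $1-o(1)$. We use this result for initialization.

### 3.2 Convex Relaxation and Low-Rank Methods

Bandeira, Kunisky and Wein [6] show that the natural semidefinite relaxation has value $2-o(1)$. They give evidence that certifying any bound $2-\epsilon$ takes nearly exponential time. Our algorithm produces no certificate, so it is consistent with their conjecture. Enumeration methods [7, 8] are polynomial when the rank is fixed.

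### 3.3 Landscape Analysis and Sampling

We count critical points in the manner of Kac–Rice, as in work on random spherical quadratics [9] and TAP free energies [10]. Huang and Sellke [11] extend such counts to approximate critical points. Averaging over sign patterns is standard for random complementarity problems [12]. Our shrinking Gaussian hints are inspired by stochastic localization [13, 14], and our resampling is that of sequential Monte Carlo [15]. The main new estimate is a count of critical points at distances down to order $(\log n/n)^{1/3}$ from the optimum, where its exponent is decided by a third-order term.

## 4 The Proposed Block Coordinate Descent Method

For $c\in\mathbb R^n$, let $\Phi_c(x)\triangleq\frac12x^\top Wx+c^\top x$. The appendix fixes absolute constants $\alpha\in(0,1)$ and $A,R,K,C_1,C_2,C_3$. Put

$$\theta=\Big(\frac{K\log n}{n}\Big)^{1/3},\qquad \kappa=A\theta^2,\qquad \eta=n^{-20},\qquad \tau=n^{-22}.$$

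The inner method takes exact two-coordinate steps. Each step reduces to a quartic equation, as in [1, Section 7.2].

> **Algorithm 1: BCD$(c)$.** Start at $x=x^0$.
>
> **(S1)** Choose $j$ with $x_j$ largest. Set $\lambda=(Wx+c)_j/x_j$ and $p=(\lambda-W)x-c$.
>
> **(S2)** If $|\min(x_i,p_i)|>\tau$ for some $i$, take the first such $i$. Maximize $\Phi_c$ over $\Omega$ with all coordinates except $i,j$ fixed, and return to (S1).
>
> **(S3)** Let $T=\{i:x_i>\tau\}$. Set $x$ to zero outside $T$ and normalize it. Set $w_i=0$ on $T$ and $w_i=\max(p_i,0)$ elsewhere. Return $(x,w,\lambda)$.

• **Hints and weights.** The *schedule* consists of the radii $r=R\theta,R\theta/2,R\theta/4,\dots$, ending with the first $r\le n^{-3}$. To each $r$ we attach the noise level $s=r\sqrt{\theta/n}$. A *hint* is a sample $c\sim N(\kappa x^*,s^2I)$. We cannot draw hints, so we draw from Gaussians centered at current candidates instead. We score the outcomes by

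$$\ell_s(c;x,\lambda)\triangleq\varphi_s(c-\kappa x)\,e^{-n\kappa\lambda/2}.$$

> **Algorithm 2: BCD with Resampling.** Let $N=\lceil n^{C_1+C_2+2}\rceil$ and $M=\lceil Nn^{C_3+1}\rceil$.
>
> **(S1)** Use AMP to find $x^0\in\Omega$ of value at least $\sqrt2-\alpha/2$. Let the list $\mathcal L$ contain the point returned by BCD$(0)$.
>
> **(S2)** For each $r$ in the schedule:
> 1. Draw $M$ independent vectors $c$ from the density $\pi(c)=|\mathcal L|^{-1}\sum_{z\in\mathcal L}\varphi_s(c-\kappa z)$. Discard those with $\|c\|>\alpha/10$.
> 2. For each remaining $c$, compute $(x,w,\lambda)=\mathrm{BCD}(c)$, and give $x$ the weight $\ell_s(c;x,\lambda)/\pi(c)$.
> 3. Replace $\mathcal L$ by $N$ independent draws from these points, with probabilities proportional to their weights.
>
> **(S3)** For each $x\in\mathcal L$, compute a top unit eigenvector of $W_S$, where $S=\{i:x_i>n^{-2}/2\}$. Return the best one that lies in $\Omega$ up to sign.

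The algorithm reports failure if $\|W\|>3$ or if a step cannot be carried out.

## 5 Optimality Analysis

**Definition 5.1 (Critical Points).** A triple $(x,w,\lambda)$ is *$\eta$-critical for $c$* if

$$x\in\Omega,\qquad w\ge0,\qquad x^\top w=0,\qquad \|(\lambda-W)x-w-c\|\le\eta .$$

It is *high* if $x^\top Wx\ge\sqrt2-\alpha$. When $c=0$ and the last norm vanishes, $x$ is a *critical point* of (1).

**Theorem 5.2 (Localization, Proof in Appendix B).** *Let $W$ be a GOE matrix. With probability $1-o(1)$, every high $\eta$-critical triple for $c=0$ satisfies $\|x-x^*\|\le2R\theta$.*

**Remarks.** **(i)** A point that no two-coordinate move improves is critical (see Appendix C.1). So above the level $\sqrt2-\alpha$, all three levels of the hierarchy lie in one ball of radius $O(\theta)$. **(ii)** At a critical point,

$$\lambda^*-\lambda=(x^*-x)^\top(W-\lambda)(x^*-x)-2w^\top x^*.$$

Hence every high critical point has value within $O((\log n/n)^{2/3})$ of the optimum.

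**Theorem 5.3 (Stability under a Hint, Proof in Appendix B).** *Let $W$ be a GOE matrix. With probability $1-o(1)$ over $W$, the following holds for every $r$ in the schedule. With probability at least $1/2$ over $c\sim N(\kappa x^*,s^2I)$, we have $\|c\|\le\alpha/10$, and every high $\eta$-critical triple for $c$ satisfies*

$$\|x-x^*\|\le2r,\qquad \ell_s(c;x,\lambda)\ge n^{-C_1}\varphi_s(c-\kappa x^*).\tag{2}$$

**Remarks.** The scales are chosen so that $\kappa^2r^2/s^2=A^2K\log n$. A candidate within $O(r)$ of $x^*$ can therefore simulate a hint at polynomial cost.

## 6 Convergence Analysis

**Lemma 6.1 (Inner Complexity, Proof in Appendix C.1).** *Let $n$ be large, $\|W\|\le3$ and $\|c\|\le\alpha/10$, and let $x^0$ have value at least $\sqrt2-\alpha/2$. Then Algorithm 1 stops after $O(n/\tau^2)$ steps and returns a high $\eta$-critical triple for $c$.*

A polynomial loss at each of the $O(\log n)$ radii would give only a quasi-polynomial algorithm. The next lemma allows resampling to reset the list size at every radius.

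**Lemma 6.2 (Total Weight, Proof in Appendix C.2).** *Let $L_s(c)$ be the supremum of $\ell_s(c;x,\lambda)$ over all $\eta$-critical triples for $c$. For GOE input, with probability $1-o(1)$, we have $\int_{\|c\|\le1}L_s(c)\,dc\le n^{C_2}$ throughout the schedule.*

**Theorem 6.3 (Exact Global Optimality, Proof in Appendix C.3).** *Under assumptions (i) and (ii), Algorithm 2 runs in time $n^{O(1)}$. With probability $1-o(1)$ over $W$ and its own randomness, it returns an exact global maximizer of (1).*

## 7 Conclusion

For GOE input, two-coordinate descent with AMP initialization and resampling reaches the global optimum of non-negative PCA in polynomial time, with probability $1-o(1)$. The proof relies on the Gaussian law. It does not cover sample covariance matrices, planted non-negative signals, or active sparsity constraints.

# Appendix

Throughout, $n$ is large. We choose the constants in this order: $A$ and $R$; then small $\iota,\beta,\delta_0,\alpha$; then large $K,B$. The letter $C$ and the constants in $O(\cdot)$ may depend on $A$ and $R$, but not on the later choices. We write $u_0=\sqrt{k/n}$ and $p_0=(2\pi)^{-1/2}$. The orthogonal projection onto $(x^*)^\perp$ is $P$.

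## A Auxiliary Lemmas

**Lemma A.1.** *For each $\delta_0>0$ there is $\alpha>0$ such that, with probability $1-o(1)$, the set $\{x\in\Omega:x^\top Wx\ge\sqrt2-\alpha\}$ has diameter at most $\delta_0$.*

*Proof.* Fix $q\in[0,1)$ and consider pairs $x,y\in\Omega$ with $x^\top y=q$. Let $(g_i,h_i)$ be independent standard Gaussian pairs with correlation $q$. Set

$$X=x^\top Wx+y^\top Wy,\qquad Y=2(g^\top x+h^\top y)/\sqrt n.$$

For two such pairs, let $G$ be their common Gram matrix and $H$ their matrix of cross inner products. The increment of $X$ has variance $\frac4n(\|G\|_F^2-\|H\|_F^2)$. That of $Y$ has variance $\frac8n(\|G\|_F^2-\langle G,H\rangle)$, which is larger by $\frac4n\|G-H\|_F^2$. The Sudakov–Fernique inequality gives $\mathbb E\max X\le\mathbb E\max Y$.

Let $\hat g=g_+/\|g_+\|$, and define $\hat h$ likewise. Then $g^\top x\le\|g_+\|(1-\|x-\hat g\|^2/2)$. Also $\|g_+\|^2/n\to1/2$ and $\hat g^\top\hat h\to q+\psi(q)$, where $\psi(q)=2\mathbb E[(g_1)_+(h_1)_-]>0$. Hence $\|x-\hat g\|+\|y-\hat h\|\ge\psi(q)-o(1)$. By Gaussian concentration, with probability $1-o(1)$,

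$$\max X\le2\sqrt2-\psi(q)^2/4.$$

Suppose two points of the set are more than $\delta_0$ apart, and let $\alpha\le\delta_0/2$. Rotate one toward the other by at most $\alpha$, so that their angle becomes a multiple of $\alpha$. When $\|W\|\le3$, the new pair has $X\ge2\sqrt2-8\alpha$. Only finitely many angles occur, and $\psi$ is bounded below on $[0,\cos(\delta_0/2)]$. A small $\alpha$ gives a contradiction. ∎

For a subspace $L$, let $\mathcal D_L=|\det(\lambda+\mathrm i/n-W|_L)|$. We write $\mathcal D_S$ when $L=\mathbb R^S$.

**Lemma A.2.** *Let $|S|=l\ge1$ and $|\lambda|\le5$, and let $L\subseteq\mathbb R^S$ have codimension at most two.*

*(i) If $\|W\|\le3$, then $\mathcal D_S\le Cn^2\mathcal D_L$.*

*(ii) If $W|_L$ has the law of a GOE matrix compressed to $L$, then for $1/n\le\vartheta\le1$,*

$$(\mathbb E\mathcal D_L^2)^{1/2}\le n^C\Big(\frac l{en}\Big)^{l/2}\exp\Big(\vartheta l+\frac{n\lambda^2}4(1-\tanh\vartheta)\Big).$$

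*Proof.* (i) The ratio $\mathcal D_S/\mathcal D_L$ is the absolute determinant of a Schur complement of size at most two and norm at most $Cn$.

(ii) Let $H_m$ be an $m\times m$ GOE matrix with off-diagonal variance one. Kösters [16] proves that, for $|z|<1$,

$$\sum_{m\ge0}\frac{z^m}{m!}\,\mathbb E[\det(a-H_m)\det(b-H_m)]=\frac{\exp\Big(\dfrac{2abz-(a^2+b^2)z^2}{2(1-z^2)}\Big)}{(1-z)^{5/2}(1+z)^{1/2}}.$$

The coefficients are polynomials in $a,b$, so we may take $a=\bar b=\sqrt n(\lambda+\mathrm i/n)$. Put $z=e^{-2\vartheta}$. All terms on the left are then non-negative, and the exponent on the right is at most $n\lambda^2(1-\tanh\vartheta)/2+1$. Keep the term $m=\dim L$ and apply Stirling's formula. ∎

Put $G_i=\sqrt k\,x_i^*$ for $i\in S^*$ and $G_i=\sqrt n\,w_i^*$ otherwise. We call $(W,x^*)$ *regular* if the following hold.

- **(R1)** $|k-n/2|\le\sqrt{n\log n}$, and $x_i^*\ge n^{-2}$ on $S^*$.
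- **(R2)** For $I=S^*$ and for its complement, and for all $a>0$,
$$\#\{i\in I:G_i\le a\}=2p_0ka+O\big(na^3+\sqrt{na\log n}+\log n\big).$$
- **(R3)** $|\lambda^*-2u_0|\le n^{-2/3}\sqrt{\log n}$. This bound is $o(\theta^2)$.
- **(R4)** $\|W\|\le3$, and $\lambda_{\max}(W_T)\le2u_0+\iota$ whenever $T\supseteq S^*$ and $|T\setminus S^*|\le\beta n$.

Given data $(x^*,w^*,\lambda^*)$, let $\mathbb Q$ be the law of

$$W=\lambda^*x^*x^{*\top}-x^*w^{*\top}-w^*x^{*\top}+PW'P,\qquad W'\text{ a fresh GOE matrix}.$$

Under $\mathbb Q$, the point $x^*$ is a marked critical point and need not be optimal.

**Lemma A.3.** *For each $\iota>0$ there are $\beta>0$ and an event $\mathcal R$ of probability $1-o(1)$ on which $(W,x^*)$ is regular. Moreover, for every measurable $\Xi(W,x^*)\ge0$,*

$$\mathbb E[\Xi\,\mathbf 1_{\mathcal R}]\le n^C\sup_{(x^*,w^*,\lambda^*)}\mathbb E_{\mathbb Q}[\Xi\,\mathbf 1_{\rm regular}].$$

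*Proof.* For $S\ne\emptyset$, let $\mathcal K_S$ be the event that a top unit eigenvector of $W_S$ is a critical point of (1). By sign symmetry, $\mathbb P(\mathcal K_S)=2^{1-n}$. A global maximizer is a top eigenvector on its support. So the law of $(W,x^*)$ is at most twice the following law: choose a nonempty $S$ uniformly, condition on $\mathcal K_S$, and mark that eigenvector. We work under this law.

The marked vector is a normalized half-normal vector on $S$. The numbers $\sqrt n\,w_i^*$, $i\notin S$, are independent half-normal variables. Thus (R1) follows from Hoeffding's inequality and a union bound. Property (R2) is trivial for $a\ge1$. For $a<1$ it follows from Bernstein's inequality on a grid of spacing $1/n$.

Conjugation by diagonal sign matrices preserves the spectra of all principal submatrices. These spectra are therefore independent of $\mathcal K_S$. Property (R3) follows from the tightness of $k^{2/3}(\lambda_{\max}(W_S)/u_0-2)$ [17]. For small $\beta$, (R4) follows by a union bound from the standard estimate

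$$\mathbb P\big(\lambda_{\max}(W_T)>2\sqrt{|T|/n}+a\big)\le e^{-na^2/4}.$$

Finally, factor one eigenpair out of the GOE density of $W_S$. This shows that, given $(x^*,w^*)$, the pair $(\lambda^*,W)$ has density

$$\varrho=2^{-3/2}\,|\mathbb S^{k-1}|\Big(\frac n{2\pi}\Big)^{k/2}e^{-n\lambda^{*2}/4}\det(\lambda^*-W|_L)\,\mathbf 1\{W|_L\preceq\lambda^*\}$$

with respect to $d\lambda^*\,d\mathbb Q$, where $L=\mathbb R^S\cap(x^*)^\perp$. We have $|\mathbb S^{k-1}|\le k(2\pi e/k)^{k/2}$. Lemma A.2(ii) with $\vartheta=1/n$ then gives $\mathbb E_{\mathbb Q}\varrho^2\le n^C$ for $|\lambda^*|\le3$. By Markov's inequality, $\varrho\le n^{C+1}$ with probability $1-o(1)$. Let $\mathcal R$ be this event intersected with regularity. ∎

For a fixed set $S$, we identify $z\in\mathbb R^n$ with the pair $x=z_S$, $w=-z_{S^c}$, both padded with zeros.

**Lemma A.4.** *Let $\|W\|\le3$, and let $(x_0,w_0,\lambda_0)$ be $\eta$-critical for $c$. Let $S=\operatorname{supp}x_0$ and $|\lambda-\lambda_0|\le\eta$. Then*

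$$\mathcal D_S\int_{\|z-(x_0-w_0)\|\le n^{-18}}\varphi_\eta\big((\lambda-W)x-w-c\big)\,dz\ge\frac1{10}.$$

*Proof.* The linear map $H:z\mapsto(\lambda-W)x-w$ is block triangular. Form $\hat H$ by replacing its block $\lambda-W_S$ with $((\lambda-W_S)^2+n^{-2})^{1/2}$. Then $\|Hz\|\le\|\hat Hz\|$, $|\det\hat H|=\mathcal D_S$ and $\|\hat H^{-1}\|\le5n$.

The residual $a$ at the center of the ball has norm at most $2\eta$. Hence

$$\varphi_\eta(a+Hz)+\varphi_\eta(a-Hz)\ge2e^{-2}\varphi_\eta(\hat Hz).$$

The left side of the claim is therefore at least $e^{-2}\,\mathbb P(5n\eta\|g\|\le n^{-18})$ for standard Gaussian $g$. This exceeds $1/10$. ∎

## B Proofs of Results in Section 5

We treat both theorems together. Let $c=\kappa'x^*+sg$, with $g$ an independent standard Gaussian vector. Either $(\kappa',s)=(0,0)$, or $\kappa'=\kappa$ and $s$ comes from the schedule. We restrict to $\|g\|\le2\sqrt n$ and $|g^\top x^*|\le\log n$. This event has probability $1-o(1)$ and implies $\|c\|=o(1)$. Put $\sigma^2=s^2+\eta^2$, so that $n\sigma^2=O(\theta^3)$.

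For an $\eta$-critical triple with $\|x-x^*\|\le\delta_0$, define

$$q=x^\top x^*,\quad d=x-qx^*,\quad y=qw^*-w,\quad \delta=\|d\|,\quad v=\frac{\delta^2}n+\sigma^2,\quad \nu=\frac{\sigma^2}v.$$

We call such a triple *bad* in either of two cases.

- **First kind:** $\nu\le\theta$. When $\kappa'=0$, we also require $\delta\ge R\theta$.
- **Second kind:** $\kappa'=\kappa$, $\nu>\theta$, and $g^\top d/s\le n\lambda/2-Bn\theta$.

Bad triples have $v\ge n^{-8}$. Also, when $\kappa'=\kappa$,

$$\nu>\theta\quad\Longrightarrow\quad\delta^2\le nv\le n\sigma^2/\theta\le2r^2.\tag{3}$$

**Lemma B.1.** *For each of these choices of $(\kappa',s)$, the probability that $\mathcal R$ and the restriction on $g$ hold and a bad triple exists is at most $1/n$.*

### B.1 Proof of Lemma B.1

By Lemma A.3, at the cost of a factor $n^C$, we may fix $(x^*,w^*,\lambda^*)$ and work under $\mathbb Q$ on the regular event. Let $t=0$ for the first kind and $t=\theta^2$ for the second. Let $S=\operatorname{supp}x$, and define $b,u,\varepsilon,h,f,j,\omega$ by

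$$b=\frac{(\lambda+t)\delta^2+y^\top d}{\delta^2+nv},\qquad u=\lambda+t-b=u_0e^{-\varepsilon},\qquad \lambda+t=2u_0(1+h),$$

$$f=\frac{\sqrt{nv}}{3\pi q},\qquad j=|S|-k,\qquad \omega=f+\theta+|\varepsilon|+\frac{|j|}n.$$

Step 1 shows in particular that $u>0$.

**Step 1: Deterministic bounds.** Criticality can be written as

$$q(\lambda-\lambda^*)x^*+(\lambda-W)d+y=c+O(\eta).\tag{4}$$

Since $\lambda=x^\top Wx+o(1)$, we have $|\lambda-\lambda^*|\le C\delta_0$. Hence $\|y\|\le C\delta_0$.

If $i\in S^*\setminus S$, then $|d_i|=qx_i^*$. If $i\in S\setminus S^*$, then $y_i=qw_i^*$. By (R2), at most $C\sqrt{\delta_0}\,n$ indices have $G_i\le\sqrt{\delta_0}$. Every other index of $S\triangle S^*$ contributes at least $\delta_0/(Cn)$ to $\|d\|^2+\|y\|^2$. So, for small $\delta_0$,

$$|S\triangle S^*|\le C\sqrt{\delta_0}\,n\le\min(\beta,\iota)\,n.$$

Now (R4) gives $d^\top Wd\le(\lambda+C\iota)\delta^2$. By (4), the numerator of $b$ equals $d^\top Wd+t\delta^2+sg^\top d+O(\eta)$. Its denominator is $2\delta^2+n\sigma^2$. For the first kind, $|sg^\top d|\le2\sqrt\theta\,nv$. For the second, $sg^\top d\le n\sigma^2\lambda/2$. In both cases $b\le(\lambda+t)/2+C\iota$.

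On the other hand,

$$y^\top d=q(w^{*\top}x+w^\top x^*)\ge0,\tag{5}$$

so $b\ge(\lambda+t)(1-\nu)/(2-\nu)$. Together with (3), these bounds give

$$\text{first kind: }\ \omega\le C\iota;\qquad\quad\text{second kind: }\ -1\le\varepsilon\le C\iota,\ \ f\le C\theta.\tag{6}$$

The definition of $b$ can be rearranged as

$$y^\top d=2u_0(1+h-e^{-\varepsilon})\delta^2+bn\sigma^2=O\big(\delta^2(|\varepsilon|+|h|)+n\sigma^2\big).$$

The inner product of (4) with $x^*$ reads

$$q(\lambda-\lambda^*)+w^{*\top}x-w^\top x^*=\kappa'+o(\theta^2).$$

By (5) and (R3), it follows that $2u_0h=t+\kappa'/q+O(y^\top d)+o(\theta^2)$. Set $\mu=y^\top x^*$, so that $|\mu|\le y^\top d/q$ by (5). Since $\delta\le3\pi f$ is small, we obtain

$$|h|\le C(\theta^2+f^2|\varepsilon|),\qquad 2h\ge\kappa'-C\omega^3-o(\theta^2),\qquad \frac{\mu^2}{v}\le Cn(f^2\omega^2+\nu\theta^3).\tag{7}$$

**Step 2: Reduction to independent coordinates.** The *type* of a triple consists of its kind, the integer $j$, and $(\lambda,q,v,b)$ rounded to multiples of $\eta$. There are $n^C$ types. The type depends on $(x,w,\lambda)$ and the fixed data, but not on $W'$ or $g$. We fix a type satisfying (6) and (7).

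Let $U_S$ be the $n^{-18}$-neighborhood of the set of vectors $x-w$ of this type with $\operatorname{supp}x=S$. By Lemma A.4, the probability of a bad triple of this type is at most

$$C\sum_{|S|=k+j}\int_{U_S}\mathbb E\Big[\mathbf 1_{\|W\|\le3}\,Z\,\mathcal D_S\,\varphi_\eta\big((\lambda-W)x-w-c\big)\Big]dz.\tag{8}$$

Here $Z=1$ for the first kind. For the second kind,

$$Z=\exp\big(-tg^\top Pd/s+tn\lambda/2-Bn\theta^3\big),$$

which is at least $1/2$ on the ball around a bad triple.

The sets $U_S$ are bounded and $v\ge n^{-8}$. Rounding the parameters and moving $z$ by $n^{-18}$ therefore change the Gaussian log-densities below by $O(1)$. We absorb these changes into $n^C$. In particular, we treat $d$ as orthogonal to $x^*$.

Apply Lemma A.2(i) with $L=\mathbb R^S\cap\{x^*,d\}^\perp$. The matrix $W|_L$ is independent of $(PW'Pd,g)$, so the determinant factors out of the expectation. We bound it by Lemma A.2(ii) with $\vartheta=\theta$.

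For the second kind, the factor $Z$ shifts $sg$ to $sg-td$. By (3), this shift costs $e^{t^2\delta^2/(2s^2)}\le e^{Cn\theta^3}$. The term $tn\lambda/2$ changes $\lambda$ to $\lambda+t$ in the determinant bound, at a further cost $e^{Cn\theta^3}$. Thus $Z$ replaces $\lambda$ by $\lambda+t$ and contributes a factor $e^{(C-B)n\theta^3}$. We set this factor aside until Step 5.

Bound the $x^*$-component of $\varphi_\eta$ by $1/\eta$. The expectation of the remaining components is a Gaussian density on $(x^*)^\perp$. Its covariance is $\Sigma=vI+dd^\top/n$, and it is evaluated at $m=P((\lambda+t)d+y)$. With $\xi=ud+y$,

$$m^\top\Sigma^{-1}m\overset{①}{=}\min_{b'}\Big(\frac{\|m-b'd\|^2}v+nb'^2\Big)\overset{②}{=}\frac{\|\xi\|^2-\mu^2}v+nb^2,$$

where step ① uses the rank-one form of $\Sigma$, and step ② uses that the minimizer is $b$. The density is therefore at most $\varphi_{\sqrt v}(\xi)\exp(\mu^2/(2v)-nb^2/2)$.

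Change variables from $z$ to $\xi$, so that $dz=u^{-|S|}d\xi$. Put $\gamma=\xi/\sqrt v$, which now has the standard Gaussian density. We have

$$\xi_i+uqx_i^*-qw_i^*=ux_i-w_i.$$

For non-negative complementary $x,w$, this identity expresses $\Delta_i=\mathbf 1_{i\in S}-\mathbf 1_{i\in S^*}$ and $D_i=ud_i/\sqrt v$ as functions of $\gamma_i$:

| | threshold $X_i$ | $\Delta_i$ | $D_i$ |
|---|---|---|---|
| $i\in S^*$ | $e^{-\varepsilon}G_i/(3\pi f)$ | $-\mathbf 1\{\gamma_i<-X_i\}$ | $\max(\gamma_i,-X_i)$ |
| $i\notin S^*$ | $G_i/(3\pi f)$ | $\mathbf 1\{\gamma_i>X_i\}$ | $(\gamma_i-X_i)_+$ |

From now on, the table defines $D$ and $\Delta=\sum_i\Delta_i$ as functions of $\gamma$.

The sets $U_S$ also allow slightly negative entries. Let $J$ count the indices for which $\gamma_i$ is within $Cn^{-14}$ of its switching point. Each $\gamma$ arises from at most $2^J$ sets $S$. If it arises from any, it lies in

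$$\mathcal A=\Big\{|\Delta-j|\le J,\quad\big|\|D\|^2-ke^{-2\varepsilon}(1-\nu)\big|\le1\Big\}.$$

Now collect the factors, using

$$\tfrac{k+j}2\log\tfrac{k+j}{en}\le(k+j)\log u_0-\tfrac k2+\tfrac{j^2}{2k}.$$

We find that (8) is at most

$$n^C\exp\big(k\Gamma+Cn(f^2\omega^2+\nu\theta^3)\big)\;\mathbb E\big[e^{\zeta\Delta+CJ}\mathbf 1_{\mathcal A}\big],\qquad \zeta=\varepsilon+\theta+\frac j{2k},\tag{9}$$

where

$$\begin{aligned}\Gamma&=\varepsilon+\theta-\tfrac12+(1+h)^2(1-\tanh\theta)-\tfrac12(2+2h-e^{-\varepsilon})^2\\&=\int_0^\varepsilon(1-e^{-a})^2\,da-2h(1-e^{-\varepsilon})-h^2+\theta-(1+h)^2\tanh\theta.\end{aligned}\tag{10}$$

**Step 3: Moments.** Let $T(X)=\mathbb P(\gamma_1>X)$. Direct integration gives the following values.

| $F(X)$ | $T$ | $T(1-T)$ | $\mathbb E[(\gamma_1^2-X^2)\mathbf 1_{\gamma_1>X}]$ | $\mathbb E(\gamma_1-X)_+^2$ |
|---|---|---|---|---|
| $p_0^{-1}\int_0^\infty F$ | $1$ | $1/\sqrt2$ | $4/3$ | $2/3$ |

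Integrate (R2) against $-F'$ and use $\log n=n\theta^3/K$. This gives

$$\sum_{i\notin S^*}F(X_i)=\frac{3kf}{p_0}\int_0^\infty F+O(\mathcal E),\qquad \mathcal E=\frac{n(f+\theta)^2}{\sqrt K}+n(f+\theta)^3.$$

The same formula holds on $S^*$, with $fe^\varepsilon$ in place of $f$. Consequently,

$$\begin{aligned}\mathbb E\Delta&=3kf(1-e^\varepsilon)+O(\mathcal E),\\ \operatorname{Var}\Delta&=3kf(1+e^\varepsilon)/\sqrt2+O(\mathcal E),\\ \mathbb E\|D\|^2&=k(1-4fe^\varepsilon+2f)+O(\mathcal E).\end{aligned}\tag{11}$$

The coordinates are independent, and each contributes to $J$ with probability $O(n^{-14})$. Expanding the Bernoulli moment generating functions gives, for bounded $a$,

$$\log\mathbb Ee^{a\Delta+CJ}=a\,\mathbb E\Delta+\tfrac{a^2}2\operatorname{Var}\Delta+O\big(n(f+\theta)|a|^3+1\big).\tag{12}$$

The function $\|D\|$ is $1$-Lipschitz in $\gamma$. Gaussian concentration, Hoeffding's inequality for $\Delta$, and the bound $\mathbb Ee^J\le2$ yield

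$$\mathbb P(\mathcal A)\le C\exp\Big(-\frac{(j-\mathbb E\Delta)^2+\big(ke^{-2\varepsilon}(1-\nu)-\mathbb E\|D\|^2\big)^2}{Cn}\Big).\tag{13}$$

**Step 4: The first kind.** Here $\omega\le C\iota$ and $\nu\le\theta$. The extra term in the exponent of (9) is $O(n\omega^4)$. By (7) and (10),

$$\Gamma=\tfrac13(\varepsilon^3+\theta^3)-2h(\varepsilon+\theta)+O(\omega^4).$$

Put $\varepsilon_1=f-\nu/2$. We consider two cases.

*Case (a): $|j|/n>\omega^{5/4}$ or $|\varepsilon-\varepsilon_1|>\omega^{5/4}$.* By (11), $\mathbb E\Delta=O(n\omega^2)$ and

$$ke^{-2\varepsilon}(1-\nu)-\mathbb E\|D\|^2=2k(\varepsilon_1-\varepsilon)+O(n\omega^2).$$

Apply Cauchy–Schwarz in (9), followed by (12) and (13). For small $\iota$, the result is at most

$$n^C\exp\big(Cn\omega^3-n\omega^{5/2}/C\big)\le n^Ce^{-n\theta^3}.$$

*Case (b): both quantities are at most $\omega^{5/4}$.* Then $\omega=O(f+\theta)$ and $\zeta=\varepsilon_1+\theta+O(\omega^{5/4})$. Drop $\mathbf 1_{\mathcal A}$ and use (11) and (12). The logarithm of (9) is at most

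$$k(\varepsilon_1+\theta)(V-2h)+Cn(f+\theta)^3\big(\iota^{1/4}+K^{-1/2}\big)+C\log n,\tag{14}$$

where

$$V=\frac{\varepsilon_1^2-\varepsilon_1\theta+\theta^2}3+3f\Big(\frac{\varepsilon_1+\theta}{\sqrt2}-\varepsilon_1\Big).$$

This is a quadratic form in $(f,\theta,\nu)$. The coefficient of $f^2$ is

$$\frac13+\frac3{\sqrt2}-3=-0.545\ldots<-\frac12 .$$

Since $0\le\nu\le\theta$, there is a numerical constant $C_0$ with $V\le-f^2/2+C_0\theta^2$. We choose

$$A=C_0+1,\qquad R=6\pi\sqrt{C_0+1}.$$

Then $V-\kappa'\le-f^2/4-\theta^2$. For $\kappa'=\kappa$ this follows from the choice of $A$. For $\kappa'=0$ it follows from $f\ge\delta/(3\pi)\ge R\theta/(3\pi)$.

Also $\varepsilon_1+\theta\ge f+\theta/2$. By the lower bound on $h$ in (7), the first term of (14) is at most $-n(f+\theta)^3/C$. It dominates the second term when $\iota$ is small and $K$ is large.

In both cases, (9) is at most $n^Ce^{-n\theta^3/C}=n^{C-K/C}$.

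**Step 5: The second kind.** Now $f\le C\theta$ and $|h|\le C\theta^2$. The integral in (10) is at most $\varepsilon^3/3$, for either sign of $\varepsilon$. So $\Gamma\le\varepsilon^3/3+C\theta^2\omega$.

By (11), we have $|\mathbb E\Delta|\le Cn\theta\omega$, $\operatorname{Var}\Delta\le Cn\theta$ and $\mathbb E\|D\|^2\ge k(1-C\theta)$. Cauchy–Schwarz, (12) and (13) bound the logarithm of (9) by

$$C\log n+\frac{k\varepsilon^3}3+Cn\theta\omega^2-\frac nC(\varepsilon-C\theta)_+^2-\frac nC\Big(\frac{|j|}n-C\theta\Big)_+^2 .$$

Note that $\omega^2\le C(\theta^2+\varepsilon^2+j^2/n^2)$. Up to $Cn\theta^3$, the negative terms absorb the positive ones as follows.

- The last term absorbs $C\theta j^2/n$.
- If $\varepsilon<0$, the cubic term absorbs $Cn\theta\varepsilon^2$.
- If $0\le\varepsilon\le C\iota$, the fourth term absorbs both $k\varepsilon^3/3$ and $Cn\theta\varepsilon^2$.

Restoring the factor set aside in Step 2, we obtain the bound $n^Ce^{(C-B)n\theta^3}$.

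Finally, sum over the $n^C$ types and choose $K$, and then $B$, large enough. ∎

### B.2 Proof of Theorem 5.2

On $\mathcal R$ we have $\lambda^*=\sqrt2+o(1)$. By Lemma A.1, with probability $1-o(1)$ every high point lies within $\delta_0$ of $x^*$.

Take $(\kappa',s)=(0,0)$. A high triple with $\delta\ge R\theta$ has $\nu\le\theta$, so it is bad. Lemma B.1 excludes it. To finish, note that

$$\|x-x^*\|^2=2(1-q)\le2\delta^2.\qquad∎$$

### B.3 Proof of Theorem 5.3

The schedule has $O(\log n)$ radii. Apply Lemma B.1 and Markov's inequality at each of them. With probability $1-o(1)$ over $W$, at every radius, a set of $g$ of probability at least $1/2$ satisfies our restriction and admits no bad triple.

For such $g$, every high triple has $\nu>\theta$. By (3), $\|x-x^*\|\le2r$. It also has $g^\top d/s>n\lambda/2-Bn\theta$. Since $x-x^*=d-(1-q)x^*$ and $\kappa(1-q)|g^\top x^*|/s=o(1)$,

$$\log\frac{\ell_s(c;x,\lambda)}{\varphi_s(c-\kappa x^*)}=\frac{\kappa g^\top(x-x^*)}s-\frac{\kappa^2\|x-x^*\|^2}{2s^2}-\frac{n\kappa\lambda}2\ge-(AB+2A^2+1)\,n\theta^3 .$$

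This proves (2) with $C_1=(AB+2A^2+1)K$. ∎

## C Proofs of Results in Section 6

### C.1 Proof of Lemma 6.1

Rotate $(x_i,x_j)$ through an angle $\phi$, with positive $\phi$ increasing $x_i$. The derivative of $\Phi_c$ at $\phi=0$ is $-x_jp_i$. The second derivative is at most $7$ in absolute value. Also $x_j\ge1/\sqrt n$ and $p_j=0$.

In (S2), either $p_i<-\tau$, or both $x_i$ and $p_i$ exceed $\tau$. Take $\phi=\tau/(8\sqrt n)$ in the first case and $\phi=-\tau/(8\sqrt n)$ in the second. The rotated point is feasible and gains at least $\tau^2/(16n)$. Since $\Phi_c$ is bounded, there are $O(n/\tau^2)$ steps.

In (S3), $x$ moves by at most $2\sqrt n\,\tau$, and $\|p-w\|\le\sqrt n\,\tau$. Since $|\lambda|\le4\sqrt n$, the residual is at most $15n\tau\le\eta$. By monotonicity, the output has value at least $\sqrt2-\alpha/2-4\|c\|-o(1)\ge\sqrt2-\alpha$. ∎

### C.2 Proof of Lemma 6.2

Assume $\|W\|\le3$ and $\|c\|\le1$. Then $\eta$-critical triples have $|\lambda|\le4+\eta$. Let $V_S$ be the set of $z$ for which $x,w\ge-n^{-18}$ entrywise and $|\|x\|-1|\le n^{-18}$.

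Since $s\ge n^{-4}$, the weight $\ell_s$ varies by a bounded factor on the ball in Lemma A.4. Apply that lemma and integrate over $c$. With $\sigma^2=s^2+\eta^2$, we get

$$\int_{\|c\|\le1}L_s(c)\,dc\le C\sum_{\lambda\in\eta\mathbb Z,\ |\lambda|\le5}e^{-n\kappa\lambda/2}\sum_{S}\int_{V_S}\mathcal D_S\,\varphi_\sigma\big((\lambda-\kappa)x-w-Wx\big)\,dz .$$

Fix $S$ with $|S|=l$. Apply Lemma A.2 with $L=\mathbb R^S\cap x^\perp$ and $\vartheta=1/n$, and take the expectation over the GOE. The compression $W|_L$ is independent of $Wx$, and $Wx$ has covariance $(\|x\|^2I+xx^\top)/n$. We obtain four factors.

- The determinant contributes at most $n^C(l/(en))^{l/2}e^{n\lambda^2/4}$.
- The Gaussian integral over $w$ is at most $C2^{l-n}$.
- The Gaussian density on $\mathbb R^S$ is at most $C(n/2\pi)^{l/2}\exp(-n(\lambda-\kappa)^2/4+Cn^2\sigma^2)$.
- The set of admissible $x$ has volume at most $C2^{-l}(2\pi e/l)^{l/2}$.

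Since $\lambda^2/4-(\lambda-\kappa)^2/4-\kappa\lambda/2\le0$, each pair $(\lambda,S)$ contributes at most $2^{-n}n^Ce^{Cn^2\sigma^2}$. Moreover, $n^2\sigma^2=O(K\log n)$. The expectation of the sum is therefore at most $n^{CK}$. Markov's inequality and a union bound over the schedule prove the lemma with $C_2=CK+1$. ∎

### C.3 Proof of Theorem 6.3

The algorithm makes $O(M\log n)$ calls to Algorithm 1, so Lemma 6.1 bounds its running time.

Fix $W$ and $x^0$ such that AMP succeeds, $\mathcal R$ holds, and the conclusions of Theorems 5.2 and 5.3 and Lemma 6.2 hold. These events together have probability $1-o(1)$.

We claim that, at the start of the stage with radius $r$, the list contains a point $z$ with $\|z-x^*\|\le4r$. At the first stage this follows from Theorem 5.2. Suppose it holds at radius $r$.

Let $p_*(c)=\varphi_s(c-\kappa x^*)$. Let $\mathcal G$ be the set of $c$ with $\|c\|\le\alpha/10$ for which the output of BCD$(c)$ satisfies (2). By Lemma 6.1 and Theorem 5.3, $\int_{\mathcal G}p_*\ge1/2$. So, under $\pi$, the variable $Y=\mathbf 1_{\mathcal G}\,p_*/\pi$ has mean at least $1/2$. Its second moment satisfies

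$$\mathbb EY^2\le N\int\frac{p_*(c)^2}{\varphi_s(c-\kappa z)}\,dc=N\exp\Big(\frac{\kappa^2\|z-x^*\|^2}{s^2}\Big)\le Nn^{C_3},\qquad C_3=16A^2K.$$

By Chebyshev's inequality, the sample mean of $Y$ is at least $1/4$ with probability $1-O(1/n)$. By (2), the samples in $\mathcal G$ then have total weight at least $Mn^{-C_1}/4$. By Lemma 6.2 and Markov's inequality, all samples together have weight at most $Mn^{C_2+1}$, with probability at least $1-1/n$.

Each resampled point therefore comes from $\mathcal G$ with probability at least $n^{-C_1-C_2-1}/4$. Among the $N$ draws, at least one does so with probability at least $1-e^{-n/4}$. That point is within $2r=4(r/2)$ of $x^*$, which continues the induction. The total failure probability over all stages is $O(\log n/n)$.

The final list contains a point within $2n^{-3}$ of $x^*$. By (R1), thresholding this point in (S3) gives exactly $S^*$. The top eigenvalue of $W_{S^*}$ is almost surely simple, and its unit eigenvectors are $\pm x^*$. Thus $x^*$ is among the feasible candidates in (S3), and the algorithm returns a global maximizer. ∎
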